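# The Optimal Conservatism Exponent for LMI Approximations of Large Robust LMIs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an $n\times n$ linear matrix inequality (LMI) that must hold on a bounded intersection of $s$ concentric ellipsoids in $\mathbb R^m$. We extend the sufficient condition of Alamo, Mammarella, Dabbene and Sznaier to a family of LMIs of order $(s+O(me^{2k}))n$, $1\le k\le m$, whose conservatism for affine uncertainty is $O(\sqrt{m\ln(2s)/k})$. Our main result is that the exponent $1/2$ is optimal for large $n$. For every such uncertainty set, every LMI approximation of order $Nn$, of any structure, has conservatism at least $\kappa^{1/2-o(1)}$, where $\kappa=m/(\ln(2s)\ln(2N))$. This holds for $n\ge(2N)^{\psi(\kappa)}$, with an explicit $\psi(\kappa)=\kappa^{o(1)}$.**

***Index Terms*—Linear matrix inequalities, robust semidefinite programming, S-procedure, extension complexity.**

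## I. Introduction

A robust LMI requires $L(X,\mathbf w)\prec0$ for all $\mathbf w$ in an uncertainty set $\mathcal W\subset\mathbb R^m$. In computations it is replaced by an ordinary LMI with auxiliary variables. Two numbers describe such a replacement. One is its order. The other is its conservatism, a factor $\rho$ such that every design that is robust on $\rho\mathcal W$ is accepted.

For an intersection of $s$ ellipsoids, Alamo, Mammarella, Dabbene and Sznaier [1, Thm. 2] give a replacement of order $(m+s+1)n$, where $n$ is the order of $L$. Their theorem establishes sufficiency and does not bound the conservatism.

Bounds are known in related settings. The factor $\sqrt{\min(m,n)}$ is achieved for one ellipsoid [2], the matrix cube theorem treats boxes [3], [4], and scalar quadratic constraints lose a factor logarithmic in $s$ [5]. Larger and less conservative LMIs come from matrix sums of squares [6], [7] and from outer polytopes [8], [9]. The orders of these constructions are linear in $n$, and none is known to improve the exponent of $\sqrt m$, uniformly in $n$, at order $\mathrm{poly}(m,s)\,n$.

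Less is known about what an arbitrary LMI can achieve. For the related cones of separable states, exact descriptions are impossible in general [10], and accurate additive approximations must be large [11]. For combinatorial problems, the method of Lee, Raghavendra and Steurer [12] has recently been followed by exponential lower bounds [13], [14]. To our knowledge, these results do not determine how the conservatism of robust LMI approximations must grow with $m$.

We determine its exponent when $n$ is large. The first part of Theorem 1 adds one multiplier to the LMI of [1] and proves a converse with an explicit factor. Its geometric ingredient is classical, and at polynomial order it gains only logarithmic factors. The second part, which is the main contribution, shows that no LMI has a better exponent. For example, suppose that $s$ is polynomial in $m$, $0<\gamma<1$, $\delta>0$ and $n\ge\exp(m^{\gamma+\delta})$. Then the least conservatism at order $n\exp(m^\gamma)$ is
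$$m^{(1-\gamma)/2+o(1)}$$
for every $\mathcal W$. We claim no optimality for small $n$.

Section II formulates the problem, and Section III collects two geometric facts. Section IV extracts polynomial certificates from an arbitrary LMI, and Section V builds instances on which they fail. Section VI proves the main theorem, which Section VII compares with [1].

*Notation:* $\mathcal S^n$ and $\mathcal S^n_+$ are the real symmetric and positive semidefinite matrices of order $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathcal B^m$ for the unit ball. The gauge and support function of $\mathcal W$ are $\|\cdot\|_{\mathcal W}$ and $h_{\mathcal W}$, and $g$ is a standard Gaussian vector. For $\sigma\in\{\pm1\}^m$, $\sigma^I=\prod_{i\in I}\sigma_i$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

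## II. Problem Formulation

As in [1], let
$$\mathcal W=\{\mathbf w:\mathbf w^\top Q_j\mathbf w\le1,\ j=1,\dots,s\},\qquad Q_j\succeq0,\quad \sum_jQ_j\succ0,$$
$$L(X,\mathbf w)=\Lambda(\mathbf w)^\top M(X)\Lambda(\mathbf w),\qquad \Lambda(\mathbf w)=\begin{bmatrix}\mathbb I_n\\ \mathbf w\otimes\mathbb I_n\end{bmatrix}.$$
The subscript $22$ denotes the trailing block of order $mn$. Put
$$\Pi(H)=\sum_{j=1}^s\begin{bmatrix}-H_j&0\\0&Q_j\otimes H_j\end{bmatrix}.$$
The condition of [1, Thm. 2] is
$$M(X)-\begin{bmatrix}0&F\\F^\top&0\end{bmatrix}-\Pi(H)\prec0,\qquad H_j\succeq0,\tag{1}$$
where $F=[F_1\ \cdots\ F_m]$ has skew-symmetric blocks. Since the first inequality is strict, requiring $H_j\succ0$ gives the same condition.

An affine function $M_0+\sum_iw_iM_i$ with $M_i\in\mathcal S^n$ is called a *pencil*. Its matrix $M$ has first block row $[M_0,\frac12M_1,\dots,\frac12M_m]$ and $M_{22}=0$.

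*Definition 1:* An *LMI approximation* consists of an affine symmetric matrix function $\mathcal A(M_0,\dots,M_m,Y)$. It *accepts* a pencil if $\mathcal A\succeq0$ for some $Y$, and every accepted pencil must be negative semidefinite on $\mathcal W$. Its *order* is that of $\mathcal A$. It has *conservatism at most* $\rho\ge1$ if it accepts every pencil that is negative definite on $\rho\mathcal W$.

The function $\mathcal A$ may depend on $\mathcal W$ and $n$ in any way. Strict inequalities are covered, because relaxing a feasible strict system only adds points of its closure.

*Lemma 1:* After a linear change of the variable $\mathbf w$,
$$\operatorname{tr}Q_j\le1,\qquad \sum_j\theta_jQ_j=\mathbb I_m,\qquad\sum_j\theta_j=m$$
for some $\theta_j\ge0$. In these coordinates,
$$\mathcal W\subset\sqrt m\,\mathcal B^m,\qquad \mathbb E\,e^{\|g\|_{\mathcal W}^2/4}\le\sqrt2\,s,\qquad \mathbb E\|g\|_{\mathcal W}^2<4\ln(2s).\tag{2}$$

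*Proof:* Maximize $\ln\det Y$ subject to $\operatorname{tr}(Q_jY)\le1$. The optimality conditions give $Y^{-1}=\sum_j\theta_jQ_j$ with $\theta_j\ge0$ and $\sum_j\theta_j=m$. Take $Y^{-1/2}\mathbf w$ as the new variable. The inclusion follows by summing the constraints with weights $\theta_j$. Moreover, $\mathbb Ee^{g^\top Q_jg/4}=\det(\mathbb I-Q_j/2)^{-1/2}\le\sqrt2$. Summation over $j$ and Jensen's inequality give the remaining claims. ∎

This change of variable preserves (1) and Definition 1, and we use it throughout.

### A. Motivating Example: Anticommuting Coefficients

Let $J_1,\dots,J_m$ be anticommuting real symmetric matrices with $J_i^2=\mathbb I$. They exist in order $2^m$. The pencil $-\mathbb I+m^{-1}\sum_iw_iJ_i$ is negative definite on $\rho\mathcal W$ for every $\rho<\sqrt m$, since $\|\sum_iw_iJ_i\|=|\mathbf w|$.

Suppose it satisfies (1). Apply the congruence by $[\mathbb I\ J_1\cdots J_m]^\top$ and take the trace. The terms in $M$ and $F$ vanish, leaving
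$$\sum_j(1-\operatorname{tr}Q_j)\operatorname{tr}H_j<0,$$
which is impossible. Padding with a block $-\mathbb I$ shows that (1) has conservatism at least $\sqrt m$ for every $\mathcal W$ and every $n\ge2^m$. We ask how much of this loss another LMI can remove.

## III. Outer Polytopes and Euclidean Images of $\mathcal W$

The first lemma is a sampled version of the classical bounds in [8], [9].

*Lemma 2:* Let $1\le k\le m$ and
$$\rho_k=\big(1+2\sqrt{\ln(6s)}\big)\sqrt{m/k}.$$
There are $r\le Cme^{2k}$ points $\mathbf v_1,\dots,\mathbf v_r\in\rho_k\mathcal W$ whose convex hull contains $\mathcal W$.

*Proof:* Put $R=2\sqrt{\ln(6s)}$. Given $y$, choose $\mathbf w\in\mathcal W$ with $y^\top\mathbf w=h_{\mathcal W}(y)$, and let $z=\sqrt{k/m}\,\mathbf w$. Then $z\in\mathcal W$ and $|z|^2\le k$.

By (2) and Markov's inequality, the symmetric set $\{g\in R\mathcal W:|z^\top g|\le2\sqrt k\}$ has Gaussian measure at least $1/2$. Its part with $y^\top g\ge0$ has measure at least $1/4$. Translating that part by $z$ multiplies the density by at least $e^{-k/2-2\sqrt k}\ge e^{-k-2}$. Hence
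$$\{g\in(R+1)\mathcal W:\ y^\top g\ge\sqrt{k/m}\,h_{\mathcal W}(y)\}$$
has measure at least $\varepsilon=e^{-k-2}/4$.

These sets form a class of VC dimension at most $m+1$. By the $\varepsilon$-net theorem [15], $C(m/\varepsilon)\ln(1/\varepsilon)$ independent samples meet all of them with probability at least $1/2$. Keep the samples in $(R+1)\mathcal W$ and multiply them by $\sqrt{m/k}$. The support function of their convex hull is then at least $h_{\mathcal W}$. ∎

*Lemma 3:* For every positive integer $m_0\le cm/\ln(2s)$ there is a linear map $\pi$ with $\mathcal B^{m_0}\subset\pi(\mathcal W)\subset3\mathcal B^{m_0}$.

*Proof:* For a symmetric convex body $\mathcal W\subset R\mathcal B^m$, the Dvoretzky–Milman theorem [16, Sec. 11.3] provides such a map whenever $m_0\le c(\mathbb Eh_{\mathcal W}(g))^2/R^2$. Here $R=\sqrt m$. From $|g|^2\le h_{\mathcal W}(g)\|g\|_{\mathcal W}$ and Cauchy–Schwarz,
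$$m/2\le(\mathbb E|g|)^2\le\mathbb Eh_{\mathcal W}(g)\ \mathbb E\|g\|_{\mathcal W}.$$
Now apply (2). ∎

## IV. Certificates Behind an Arbitrary LMI Approximation

### A. Reduction to Matrix Multipliers

We first show that an LMI of order $Nn$ yields a family of multipliers whose size depends only on $N$. The proof combines the factorization theorem of [17], a generic-point argument as in [18], and the classical degeneration to a Borel-fixed subspace.

*Proposition 1:* Suppose there is an LMI approximation of order at most $Nn$ and conservatism at most $\rho$, where $N\ge1$. Let $\Omega\subset\mathcal W$ be finite and $1\le n_0\le n/2$. Then there are $\nu\le3N$ and $\Theta:\Omega\to\mathcal S_+^\nu$, with $\sum_{\Omega}\Theta(\mathbf w)\succ0$, such that every pencil $P$ of order $n_0$ with $P\succeq0$ on $\rho\mathcal W$ has a representation
$$P(\mathbf w)=\sum_lC_l^\top\Theta(\mathbf w)C_l,\qquad\mathbf w\in\Omega.\tag{3}$$

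*Proof:* *Step 1: factorization.* Restrict $\mathcal A$ to the affine hull of its feasible set and remove the common kernel of its values there. The resulting LMI is strictly feasible.

Write accepted pencils as $-P$. For $\mathbf w\in\Omega$ and $x\in\mathbb R^n$, the affine function $x^\top P(\mathbf w)x$ is nonnegative on the feasible set. Append a diagonal entry $1$ to $\mathcal A$. Semidefinite duality then gives $Z(\mathbf w,x)\succeq0$, of order $n_1\le Nn+1$, such that
$$x^\top P(\mathbf w)x=\operatorname{tr}\big(\mathcal A\,Z(\mathbf w,x)\big)\tag{4}$$
at every feasible point.

If only $P\succeq0$ on $\rho\mathcal W$, then (4) still holds with some matrix $\mathcal A\succeq0$. To see this, apply (4) to $P+\eta\mathbb I$ and compress the corresponding matrices $\mathcal A$ to the sum of the ranges of all $Z(\mathbf w,x)$. A finite sum of the $Z(\mathbf w,x)$ is positive definite on this space. Thus the compressed matrices are bounded and have a limit point as $\eta\downarrow0$.

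*Step 2: differentiation.* By semialgebraic choice, we may take $Z$ semialgebraic in $x$. Semialgebraic maps are differentiable off a set of lower dimension [19]. Hence all the maps $D(\mathbf w,\cdot)=Z(\mathbf w,\cdot)^{1/2}$, $\mathbf w\in\Omega$, are differentiable at some $x_0\ne0$. Choose coordinates in which $x_0$ is the last basis vector.

Let $P$ have order $n-1$ and be positive semidefinite on $\rho\mathcal W$, and apply (4) to $P\oplus0$. At $x_0$ we obtain $\mathcal A^{1/2}D(\mathbf w,x_0)=0$. Evaluate at $x_0+\eta(\xi,0)$, divide by $\eta^2$ and let $\eta\to0$. This gives
$$\xi^\top P(\mathbf w)\xi=\Big\|\sum_{i<n}\xi_i\,\mathcal A^{1/2}\partial_iD(\mathbf w,x_0)\Big\|_F^2.\tag{5}$$

Let $\mathcal F$ be the Euclidean space of maps $\Omega\to\mathbb R^{n_1}$. Call a subspace $\mathcal V\subset\mathcal F^{n-1}$ *complete* if every such $P$ is, on $\Omega$, a finite sum of Gram matrices $[f_i(\mathbf w)^\top f_j(\mathbf w)]_{i,j}$ with $f\in\mathcal V$. By (5), the space of tuples $(\partial_iD(\cdot,x_0)y)_{i<n}$, $y\in\mathbb R^{n_1}$, is complete. Its dimension is at most $Nn+1$.

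*Step 3: degeneration.* Completeness is preserved by invertible linear transformations of the $n-1$ components, since these act on pencils by congruence. It is also preserved under limits of subspaces of fixed dimension. Indeed, in an orthonormal basis of $\mathcal V$, a representation of $P$ is described by a positive semidefinite coefficient matrix with the fixed trace $\sum_\Omega\operatorname{tr}P(\mathbf w)$.

Multiply the $i$th component by $t^i$ and let $t\to\infty$. An echelon basis shows that the limit is a product $U_1\times\dots\times U_{n-1}$. Among complete products of this dimension, choose one that maximizes $\sum_i(\dim U_i)^2$.

The substitution $f_j\mapsto f_j+tf_i$, followed by $t\to\infty$, replaces $(U_i,U_j)$ by $(U_i\cap U_j,U_i+U_j)$. Maximality therefore forces the spaces to be nested, say $U_1\subset\dots\subset U_{n-1}$. Consequently,
$$\nu=\dim U_{n_0}\le\frac{Nn+1}{n-n_0}\le3N.$$
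Take a basis $u_1,\dots,u_\nu$ of $U_{n_0}$ and put $\Theta(\mathbf w)=[u_i(\mathbf w)^\top u_j(\mathbf w)]_{i,j}$. Pad a pencil of order $n_0$ with zeros, and take the leading block of its representation. This is (3). ∎

### B. Squares of Low Degree

Let $S_\lambda$ be the operator on functions of $\sigma\in\{\pm1\}^{m_0}$ that multiplies the coefficient of $\sigma^I$ by $\lambda^{|I|}$. For $0\le\lambda\le1$ it is an averaging operator, and on a pencil it shrinks the uncertainty by the factor $\lambda$.

We show that $S_\lambda\Theta$ is close to a square of low degree. The idea of passing from small factorizations to low-degree squares is due to [12], and we claim no priority over [13], [14] for this step. We prove the quantitative form that we need.

*Lemma 4:* Let $A\pm B\succeq0$, $1<p\le2$, $t\ge1$, $\lambda>0$ and $8\lambda^2t^{2p}\le p-1$. Define $U,V$ by $U\pm V=(A\pm\lambda B)^{1/2}$. Then
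$$\operatorname{tr}(U^2+t^2V^2)^p\le\tfrac12\operatorname{tr}(A+B)^p+\tfrac12\operatorname{tr}(A-B)^p.$$

*Proof:* Restricting to the range of $A$, assume $A\succ0$. Note that $\lambda\le1/2$. Let $\mathcal L_Y$ and $\mathcal R_Y$ denote left and right multiplication by $Y$. With the Frobenius inner product, put
$$\mathcal H=\langle B,(\mathcal L_A+\mathcal R_A)^{p-2}B\rangle.$$
We use that $x^{p-1}$ is operator increasing and $x^{p-2}$ is operator decreasing [20].

Since $U^2+V^2=A$, the matrix $A'=A+(t^2-1)V^2=U^2+t^2V^2$ satisfies $A'\preceq t^2A$. By convexity of the trace power,
$$\operatorname{tr}A'^p-\operatorname{tr}A^p\le p\operatorname{tr}\big(A'^{p-1}(A'-A)\big)\le pt^{2p}\operatorname{tr}(A^{p-1}V^2).$$

The commuting operators $\mathcal L=\mathcal L_{A+\lambda B}$ and $\mathcal R=\mathcal R_{A-\lambda B}$ satisfy $(\mathcal L^{1/2}+\mathcal R^{1/2})V=\lambda B$. Since $A\pm\lambda B\succeq(1-\lambda)A$,
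$$\begin{aligned}\operatorname{tr}(A^{p-1}V^2)&\le(1-\lambda)^{1-p}\langle V,\mathcal L^{p-1}V\rangle\\&\le(1-\lambda)^{1-p}\lambda^2\langle B,(\mathcal L+\mathcal R)^{p-2}B\rangle\le\frac{\lambda^2\mathcal H}{1-\lambda}.\end{aligned}$$
It follows that $\operatorname{tr}A'^p-\operatorname{tr}A^p\le p(p-1)\mathcal H/4$.

Now let $f(x)=\operatorname{tr}(A+xB)^p$ for $|x|<1$. In an eigenbasis of $A+xB\preceq2A$, with eigenvalues $\alpha_i$,
$$f''(x)=p\sum_{i,j}B_{ij}^2\frac{\alpha_i^{p-1}-\alpha_j^{p-1}}{\alpha_i-\alpha_j}\ge p(p-1)\sum_{i,j}B_{ij}^2(\alpha_i+\alpha_j)^{p-2}\ge\frac{p(p-1)}2\mathcal H.$$
The quotient is read as a derivative when $\alpha_i=\alpha_j$. Thus $\frac12(f(1)+f(-1))-f(0)\ge p(p-1)\mathcal H/4$. ∎

*Proposition 2:* Let $\Theta:\{\pm1\}^{m_0}\to\mathcal S^\nu_+$ satisfy $\operatorname{tr}\Theta\le\nu$. Let $1\le d\le m_0$ be an integer and
$$\lambda=\big(8\cdot15^4\ln(em_0/d)\big)^{-1/2}.$$
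Then $S_\lambda\Theta=R^\top R$ for a matrix polynomial $R(\sigma)=\sum_IR_I\sigma^I$ with
$$\sum_{|I|>d}\|R_I\|_F^2\le\frac{\nu^2}{64}\Big(\frac e{225}\Big)^d.\tag{6}$$

*Proof:* Take $t=15$ and $p=1+1/\ln(em_0/d)$, so that Lemma 4 applies. Starting from $G_0=\Theta$, we construct $G_i(\sigma_{i+1},\dots,\sigma_{m_0})\succeq0$, with blocks of order $\nu$ indexed by subsets of $\{1,\dots,i\}$.

For fixed later coordinates, write $G_{i-1}=A+\sigma_iB$. With $U,V$ from Lemma 4, set $G_i=[U\ \ tV]^\top[U\ \ tV]$. The lemma gives $\mathbb E\operatorname{tr}G_i^p\le\mathbb E\operatorname{tr}G_{i-1}^p$ for uniform $\sigma$. Also, $(U+\sigma_iV)^2=A+\lambda\sigma_iB$. By induction, $G=G_{m_0}$ satisfies
$$S_\lambda\Theta(\sigma)=\sum_{I,J}t^{-|I|-|J|}G_{IJ}\sigma^I\sigma^J,\qquad(\operatorname{tr}G^p)^{1/p}\le\nu.$$

Factor $t^{-|I|-|J|}G_{IJ}=R_I^\top R_J$. For $j>d$, apply Hölder's inequality to the principal submatrix with $|I|=j$:
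$$t^{2j}\sum_{|I|=j}\|R_I\|_F^2\le\nu\Big(\nu\binom{m_0}j\Big)^{1-1/p}\le\nu^2(em_0/j)^{j(p-1)}\le\nu^2e^j.$$
Summation over $j>d$ proves (6). ∎

## V. A Family of Hard Pencils

We now construct matrices whose linear combinations have small norm, although squares of low degree cannot certify this. We use the parity construction of Grigoriev [21] and Schoenebeck [22], with the code-based constraints of Tulsiani [23], and attach a Pauli matrix to each local assignment. The norm estimate is of the restricted isometry type [24]. We prove it with the matrix multiplicative weights argument used in [25].

*Proposition 3:* There is an absolute constant $C_1$ with the following property. Let $a\ge2$ and $d\ge1$ be integers, and put $E=\exp(C_1\sqrt{a\ln a})$. There exist integers $m_0\in[d,2^aEd]$ and $n_0\le e^{Ed}$, a number $\beta>0$, and, for each $K\subset\{1,\dots,m_0\}$ with $|K|\le2d$, a matrix $\Gamma_K\in\mathcal S^{n_0}$ and a number $\mu_K\in[-1,1]$ satisfying the following. Here $\Gamma_i=\Gamma_{\{i\}}$, $\mu_i=\mu_{\{i\}}$ and $\tau=n_0^{-1}\operatorname{tr}$.

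(a) $\Gamma_\emptyset=\Gamma_i^2=\mathbb I$ and $\mu_\emptyset=1$. The nonzero $\Gamma_K$ are orthonormal for the inner product $\tau(AB)$.

(b) The block matrix $[\mu_{I\triangle J}\Gamma_{I\triangle J}]_{|I|,|J|\le d}$ is positive semidefinite.

(c) $\|\sum_iu_i\Gamma_i\|\le\beta|u|$ for all $u\in\mathbb R^{m_0}$.

(d) $\sum_i\mu_i\ge2^{a/2}\beta\sqrt{m_0}/E$.

*Proof:* Set
$$\ell=\lceil\sqrt{a/\ln a}\rceil+2,\quad\vartheta=\lceil(12a^22^a)^{1/(\ell-1)}\rceil,\quad b=6a^2\vartheta d,\quad q=ab,\quad T=2^aq.$$
Choose a linear code $\mathcal C\subset\mathbb F_4^a$ with $|\mathcal C|\le(3a)^{2\ell}$ whose dual has no nonzero word of weight at most $2\ell$. It is obtained greedily: each new column of a generator matrix must avoid at most $(3a)^{2\ell-1}$ combinations of earlier columns.

*Step 1: expansion.* Divide $q$ sites into $a$ groups of size $b$. Each of $T$ *tests* selects one site from each group, uniformly and independently.

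Among $j$ given tests, the probability that at least $\ell j$ selections repeat an earlier selection is at most $\binom{aj}{\ell j}(j/b)^{\ell j}\le(aj/b)^{\ell j}$. For $j\le6ad$, the union bound over sets of $j$ tests gives
$$\big(ea^22^a(aj/b)^{\ell-1}\big)^j\le4^{-j}.$$
Fix selections for which none of these events occurs.

For $z=(z_1,\dots,z_T)\in(\mathcal C^\perp)^T$, let $|z|_0$ count the nonzero $z_t$. Let $\partial z\in\mathbb F_4^q$ be the sum of the words $z_t$, each placed on the sites of its test. If $|z|_0=j\le6ad$, these words have at least $(2\ell+1)j$ nonzero entries, of which at most $2\ell j$ lie on shared sites. Therefore
$$|z|_0\le6ad\quad\Longrightarrow\quad\operatorname{weight}(\partial z)\ge|z|_0.\tag{7}$$

*Step 2: the numbers $\mu_K$.* Let $\zeta_1,\dots,\zeta_T\in\mathbb F_4^a$ be shifts, to be chosen in Step 4. The indices $i$ are the $m_0=T|\mathcal C|$ pairs $(t,u)$ with $u\in\mathcal C$. For $y\in\mathbb F_4^q$, let $e_{(t,u)}(y)$ be the indicator that $y$ equals $\zeta_t+u$ on the sites of test $t$. Put $e_K=\prod_{i\in K}e_i$, and call $K$ *consistent* if $e_K\not\equiv0$.

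Let $\chi_\alpha(y)=(-1)^{\operatorname{Tr}(\alpha\cdot y)}$, where $\operatorname{Tr}:\mathbb F_4\to\mathbb F_2$ is the field trace. The degree of $\chi_\alpha$ is the weight of $\alpha$. On functions of degree at most $2ad$, define a linear functional by
$$\tilde{\mathbb E}\chi_\alpha=(-1)^{\operatorname{Tr}\sum_tz_t\cdot\zeta_t}\quad\text{if }\alpha=\partial z\text{ with }|z|_0\le2ad,$$
and $\tilde{\mathbb E}\chi_\alpha=0$ otherwise. By (7), such a $z$ is unique.

On vectors of weight at most $ad$, write $\alpha\sim\alpha'$ if $\alpha+\alpha'=\partial z$ with $|z|_0\le2ad$. This relation is transitive: the sum of two witnesses involves at most $4ad$ tests, and hence at most $2ad$ by (7). The associated signs multiply. Thus $[\tilde{\mathbb E}\chi_{\alpha+\alpha'}]$ is a direct sum of positive semidefinite matrices of rank one, and
$$\tilde{\mathbb E}f^2\ge0\qquad\text{whenever }\deg f\le ad.\tag{8}$$

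Put $\mu_K=\tilde{\mathbb E}e_K$. For $|K|\le d$, applying (8) to $e_K$ and $1-e_K$ gives $0\le\mu_K\le1$. Cauchy–Schwarz then gives $|\mu_K|\le1$ for $|K|\le2d$.

The function $\sum_ue_{(t,u)}$ is the average of $(-1)^{\operatorname{Tr}(z_t\cdot\zeta_t)}\chi_{\partial z}$ over the $z$ supported on test $t$. Its value under $\tilde{\mathbb E}$ is therefore $1$, so
$$\sum_i\mu_i=T.\tag{9}$$

*Step 3: the matrices.* Identify the elements of $\mathbb F_4$ with the identity and the three Pauli matrices of order two. Let $\Gamma_{(t,u)}$ be the tensor product on $(\mathbb C^2)^{\otimes q}$ with letters $\zeta_t+u$ on the sites of test $t$, and the identity elsewhere.

The matrices in a consistent set commute, because their letters agree on shared sites. Let $\Gamma_K$ be their product for consistent $K$, and zero otherwise.

For $K\subset I$ and $|I|\le d$, put $f_{I,K}=e_{I\setminus K}\prod_{i\in K}(1-e_i)$. Then
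$$\mu_{I\triangle J}\Gamma_{I\triangle J}=\sum_{K\subset I\cap J}\tilde{\mathbb E}[f_{I,K}f_{J,K}]\;\Gamma_{I\setminus K}\Gamma_{J\setminus K}.\tag{10}$$
Indeed, a term vanishes unless $(I\cup J)\setminus K$ is consistent, and in that case its matrix factor equals $\Gamma_{I\triangle J}$. Moreover, $\sum_Kf_{I,K}f_{J,K}=e_{I\triangle J}$. For each fixed $K$, the terms in (10) form a positive semidefinite block matrix by (8). This proves (b).

*Step 4: the norm bound.* Choose the shifts uniformly and independently. Fix $u\in\mathcal C$ and write $x_t=\Gamma_{(t,u)}$. These matrices are independent. For a density matrix $\varrho$, meaning $\varrho\succeq0$ and $\operatorname{tr}\varrho=1$, orthogonality of the $4^a$ Pauli strings on the sites of test $t$ gives
$$\mathbb E(\operatorname{tr}\varrho x_t)^2\le2^{-a}.\tag{11}$$

Fix $\delta\in\{2^{-1},\dots,2^{-a}\}$ and let $n_\delta=2q/\delta^2$. Given $\varrho$, start from $H=0$ and put $\varrho_H=e^H/\operatorname{tr}e^H$. As long as $\pm\operatorname{tr}((\varrho-\varrho_H)x_t)\ge\delta$ for some $t$ and some sign, add $\pm\delta x_t$ to $H$.

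The nonnegative quantity $\ln\operatorname{tr}e^H-\operatorname{tr}(\varrho H)$ starts at $q\ln2$. By the Golden–Thompson inequality and Hoeffding's lemma,
$$\ln\operatorname{tr}e^{H\pm\delta x_t}\le\ln\operatorname{tr}e^H\pm\delta\operatorname{tr}(\varrho_Hx_t)+\delta^2/2.$$
So this quantity drops by at least $\delta^2/2$ per step, and the procedure stops within $n_\delta$ steps. At that point, $|\operatorname{tr}\varrho x_t|\ge2\delta$ implies $|\operatorname{tr}\varrho_Hx_t|\ge\delta$.

The final $H$ is specified by one of at most $\binom{2T+n_\delta}{n_\delta}\le e^{2an_\delta}$ multisets of signed indices. Fix such a multiset and condition on the matrices it uses. By (11), the number of other indices with $|\operatorname{tr}\varrho_Hx_t|\ge\delta$ is a sum of independent indicators with mean at most $n_\delta/2$. It exceeds $4an_\delta$ with probability at most $e^{(1-4a)n_\delta}$.

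A union bound over multisets, $\delta$ and $u$ gives failure probability at most $a4^ae^{-8aq}<1$. We may therefore fix shifts for which
$$\#\{t:|\operatorname{tr}\varrho x_t|\ge2\delta\}\le(4a+1)n_\delta\le10aq/\delta^2$$
for all $\varrho$, $\delta$ and $u$. Summing over the ranges $[2\delta,4\delta)$ yields
$$\sum_t(\operatorname{tr}\varrho x_t)^2\le160a^2q+4^{1-a}T\le169a^2q.$$
Summation over $u$ and Cauchy–Schwarz prove (c) with $\beta=13a\sqrt{q|\mathcal C|}$.

*Step 5: orthogonality and sizes.* Greedily choose $h_1,\dots,h_{m_0}\in\mathbb F_2^{q'}$ so that any $4d$ of them are independent. This is possible with $q'\le1+4d\log_2(em_0/(4d))$. Tensor $\Gamma_i$ with the diagonal matrix whose entries are $(-1)^{h_i\cdot\omega}$, $\omega\in\mathbb F_2^{q'}$.

This preserves (b) and (c). It also makes $\operatorname{tr}(\Gamma_K\Gamma_{K'})=0$ for $K\ne K'$, because $\sum_{i\in K\triangle K'}h_i\ne0$. Passing to real forms gives symmetric matrices of order $n_0=2^{q+q'+1}$ that satisfy (a)–(c).

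Finally, $\vartheta$ and $|\mathcal C|$ are $\exp(O(\sqrt{a\ln a}))$, and $q'=O(ad)$. By (9),
$$\frac{\sum_i\mu_i}{\beta\sqrt{m_0}}=\frac{2^{a/2}}{13a|\mathcal C|}.$$
A sufficiently large $C_1$ now gives (d) and the bounds on $m_0$ and $n_0$. ∎

## VI. Near-Optimal Approximation of the Robust Feasibility Set

Take the points of Lemma 2, and replace the skew-symmetric term of (1) by a multiplier $Z\in\mathcal S^{(m+1)n}$:
$$\begin{gathered}M(X)-Z-\Pi(H)\prec0,\qquad H_j\succeq0,\qquad Z_{22}\succeq0,\\ \Lambda(\mathbf v_l)^\top Z\Lambda(\mathbf v_l)\preceq0,\qquad l=1,\dots,r.\end{gathered}\tag{12}$$
This system has order $(2m+1+s+r)n=(s+O(me^{2k}))n$.

*Theorem 1:* There are absolute constants $C_0$ and $\kappa_0$ such that the following holds for every set $\mathcal W$ of Section II.

(i) Let $1\le k\le m$. Feasibility of (1) implies feasibility of (12), which implies $L(X,\mathbf w)\prec0$ on $\mathcal W$. Conversely, if $M_{22}(X)\succeq0$ and $L(X,\mathbf w)\prec0$ on $\rho_k\mathcal W$, then (12) is feasible. In particular, (12) has conservatism at most
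$$\rho_k=\big(1+2\sqrt{\ln(6s)}\big)\sqrt{m/k}.$$

(ii) Let $N\ge1$, and put
$$\kappa=\frac m{\ln(2s)\ln(2N)},\qquad\psi(\kappa)=\exp\big(C_0\sqrt{\ln\kappa\,\ln\ln\kappa}\big).$$
If $\kappa\ge\kappa_0$ and $n\ge(2N)^{\psi(\kappa)}$, then every LMI approximation of order at most $Nn$ has conservatism at least
$$\sqrt\kappa/\psi(\kappa).$$

*Proof of (i):* The skew-symmetric term of (1) is an admissible $Z$, since its trailing block is zero and $\Lambda^\top Z\Lambda\equiv0$.

For any admissible $Z$ and any $x$, the function $x^\top\Lambda(\mathbf w)^\top Z\Lambda(\mathbf w)x$ is convex in $\mathbf w$. It is therefore nonpositive on $\operatorname{conv}\{\mathbf v_l\}\supset\mathcal W$. Also,
$$\Lambda^\top\Pi(H)\Lambda=\sum_j(\mathbf w^\top Q_j\mathbf w-1)H_j\preceq0\quad\text{on }\mathcal W.$$
This proves sufficiency. For the converse, take $H_j=0$ and $Z=M(X)+\eta\mathbb I$ with $\eta>0$ small.

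*Proof of (ii):* Suppose the approximation has conservatism at most $\rho$.

*Step 1: the instance.* Let $d=\lceil5\ln(3N)\rceil$. Lemma 3 applies to every $m_0\le c_0\kappa d$, for an absolute constant $c_0\in(0,1]$. Let $E_0$ be the value of the expression $E$ in Proposition 3 at $a=\log_2\kappa$. Apply that proposition with
$$a=\lfloor\log_2(c_0\kappa/E_0)\rfloor.$$
For large $\kappa_0$ and $C_0$, we have $a\ge2$, $E\le E_0$, $m_0\le c_0\kappa d$ and $2n_0\le(2N)^{\psi(\kappa)}\le n$.

Let $\pi$ be given by Lemma 3. For each $\sigma\in\{\pm1\}^{m_0}$, choose $\mathbf w_\sigma\in\mathcal W$ with $\pi(\mathbf w_\sigma)=\sigma/\sqrt{m_0}$. By (c), the pencil
$$P(\mathbf w)=\mathbb I-\frac1{3\rho\beta}\sum_i\pi(\mathbf w)_i\Gamma_i$$
satisfies $0\preceq P\preceq2\mathbb I$ on $\rho\mathcal W$. Proposition 1 gives
$$P(\mathbf w_\sigma)=\Phi(\Theta(\sigma)),\qquad\Phi(Y)=\sum_lC_l^\top YC_l,$$
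where $\Theta$ has order $\nu\le3N$.

Let $\bar\Theta$ maximize the determinant on $\operatorname{conv}\{\Theta(\sigma)\}$. After a congruence, $\bar\Theta=\mathbb I$. First-order optimality gives $\operatorname{tr}\Theta(\sigma)\le\nu$, and convexity gives $\Phi(\mathbb I)\preceq2\mathbb I$. With $\lambda$ and $R$ from Proposition 2,
$$\mathbb I-\frac\lambda{3\rho\beta\sqrt{m_0}}\sum_i\sigma_i\Gamma_i=\Phi\big(R(\sigma)^\top R(\sigma)\big).\tag{13}$$

*Step 2: a separating functional.* Define
$$\varphi\Big(\sum_KB_K\sigma^K\Big)=\sum_{|K|\le2d}\mu_K\,\tau(B_K\Gamma_K).$$
Split $R=R_{\le}+R_{>}$ at degree $d$. The block matrix $[\Phi(R_I^\top R_J)]_{|I|,|J|\le d}$ is positive semidefinite. Together with (b), this gives
$$\varphi\big(\Phi(R_\le^\top R_\le)\big)\ge0.\tag{14}$$

The remainder $\Delta=R^\top R-R_\le^\top R_\le=R^\top R_>+R_>^\top R_\le$ satisfies
$$\varphi(\Phi(\Delta))=\mathbb E_\sigma\operatorname{tr}\big(\Delta(\sigma)Y(\sigma)\big),\qquad Y(\sigma)=\sum_{|K|\le2d}\mu_K\Phi^*(\Gamma_K)\sigma^K.$$
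Here $\Phi^*$ is defined by $\operatorname{tr}(B\Phi^*(\Gamma))=\tau(\Phi(B)\Gamma)$.

Write $\|\cdot\|_{L^p}$ for the $L^p$ norm in $\sigma$ of the Frobenius norm. Let $B$ run through an orthonormal basis of $\mathcal S^\nu$. Since $-\mathbb I\preceq B\preceq\mathbb I$, we have $\|\Phi(B)\|\le2$. Property (a) and Bessel's inequality yield
$$\|Y\|_{L^2}^2\le\sum_B\sum_K\tau(\Phi(B)\Gamma_K)^2\le\sum_B\tau(\Phi(B)^2)\le4\nu^2.$$

Bonami's inequality [26] states that $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ for polynomials of degree $j$. It extends to matrix values by Minkowski's inequality. Since $\|R(\sigma)\|_F^2=\operatorname{tr}S_\lambda\Theta(\sigma)\le\nu$, Hölder's inequality and (6) give
$$\begin{aligned}|\varphi(\Phi(\Delta))|&\le\|R_>\|_{L^2}\big(\|R\|_{L^4}+\|R_\le\|_{L^4}\big)\|Y\|_{L^4}\\&\le\tfrac12\nu^{5/2}(27e/225)^{d/2}\le\tfrac12\nu^{5/2}e^{-d/2}\le1.\end{aligned}\tag{15}$$

*Step 3: conclusion.* Apply $\varphi$ to (13). By (14) and (15),
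$$1-\frac{\lambda\sum_i\mu_i}{3\rho\beta\sqrt{m_0}}\ge-1.$$
Property (d) now gives
$$\rho\ge\frac{\lambda2^{a/2}}{6E}\ge\frac{c\sqrt\kappa}{E_0^{3/2}\sqrt{\ln(e\kappa)}}\ge\frac{\sqrt\kappa}{\psi(\kappa)},$$
provided that $C_0$ is large enough. ∎

*Remark 1:* Part (ii) also applies to approximations designed for quadratic dependence, since they restrict to pencils without any increase in order.

## VII. Improvement With Respect to the Generalized S-Procedure

We first complete the analysis of (1), using the argument of [2] and the Gaussian estimate of [5].

*Lemma 5:* Condition (1) has conservatism at most $2\sqrt{m\ln(2s)}$.

*Proof:* Let a pencil be negative definite on $\rho\mathcal W$, where $\rho^2=4m\ln(2s)$. After a congruence, $M_0=-\mathbb I$. Symmetry of $\mathcal W$ gives $\|\sum_iw_iM_i\|\le\|\mathbf w\|_{\mathcal W}/\rho$. By (2),
$$\sum_iM_i^2=\mathbb E\Big(\sum_ig_iM_i\Big)^2\prec\frac1m\mathbb I.$$
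By a Schur complement, this is (1) with $F=0$ and $H_j=\theta_j\mathbb I/(2m)$. ∎

Section II-A shows that, for $n\ge2^m$, condition (1) never achieves a factor below $\sqrt m$. System (12) accepts everything that (1) accepts. It goes below $\sqrt m$ as soon as $(1+2\sqrt{\ln(6s)})^2<k\le m$, which requires only order $\mathrm{poly}(m,s)\,n$. The next corollary determines the best exponent at polynomial and stretched exponential orders.

*Corollary 1:* Let $\rho^\star$ be the infimum of the conservatism over LMI approximations of order at most $Nn$. Fix $\delta>0$ and $\gamma\in(0,1)$, and let $m\to\infty$ with $s$ bounded by a polynomial in $m$. The following hold uniformly in $\mathcal W$.

1. If $m+s+1\le N\le\mathrm{poly}(m)$ and $n\ge\exp(m^\delta)$, then $\rho^\star=m^{1/2+o(1)}$.
2. If $N=\exp(m^\gamma)$ and $n\ge\exp(m^{\gamma+\delta})$, then $\rho^\star=m^{(1-\gamma)/2+o(1)}$, and (12) attains this exponent.

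*Proof:* In the two cases, $\kappa=m^{1-o(1)}$ and $\kappa=m^{1-\gamma-o(1)}$, respectively. Since $\psi(\kappa)=m^{o(1)}$, Theorem 1(ii) applies for large $m$ and gives the lower bounds. The upper bounds follow from Lemma 5 and from Theorem 1(i) with $k=m^\gamma/3$. ∎

## VIII. Conclusion

The condition of [1] extends to a family of LMIs with an explicit trade-off between order and conservatism. For intersections of polynomially many ellipsoids and sufficiently large $n$, the exponent of this trade-off is optimal among all LMI approximations. The bounds still differ by a factor of order $\psi(\kappa)\ln(2s)$, and the lower bound does not cover $n<(2N)^{\psi(\kappa)}$.
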